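# How Many Heteroscedastic Gaussian Clusters Can Be Located without Knowledge of the Covariance Matrices? A Sharp Threshold at $2^d+d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent Gaussian measurement vectors in $\mathbb R^d$, scattered around $K$ centroids. Each vector has its own unknown covariance matrix, with spectrum in a fixed interval. Pastor, Dupraz, Hbilou and Ansel proved that a mean-shift equation characterizes the centroids when both the sample size $N$ and the distances between centroids tend to infinity. We determine exactly when the second limit can be avoided by any method. Put $K^\star=2^d+d$ if the covariance matrices share a known eigenbasis, as in their model, and $K^\star=d+2$ if the eigenvectors are arbitrary. For centroids in general position at fixed separation, the minimax error has order $N^{-1/2}$ when $K<K^\star$. It tends to zero more slowly than every power of $N$ when $K=K^\star$. It does not tend to zero when $K>K^\star$. In that case a centroid can be moved without changing the distribution of the data, and the best possible error at separation scale $\lambda$ is $\exp(-\Theta(\lambda^2))$. One estimator, which is not given $K$, attains all the upper bounds.

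## 1. Introduction

Data collected by different sensors are often heteroscedastic: the noise varies from one measurement to the next, even inside a cluster. If the noise parameters are unknown, their number grows with the sample size, as in the problem of Neyman and Scott (1948). The purpose of clustering is then to find the centroids in spite of these parameters.

Pastor et al. (2026) approach this problem by extending Mean-Shift (Comaniciu and Meer, 2002). They allow each measurement vector to have its own covariance matrix, which may be misspecified in the algorithm. Their main theorem identifies a centroid as the only asymptotic fixed point of a mean-shift function. Two limits are involved: the sample size tends to infinity, and then the other centroids are sent to infinity.

Other results cover neighbouring models. Finite Gaussian mixtures are identifiable for every number of components (Teicher, 1963; Yakowitz and Spragins, 1968), but they have only one covariance matrix per component. Estimation with one unknown variance per observation has been studied in depth for a single mean (Chierichetti et al., 2014; Compton and Valiant, 2024; Diakonikolas et al., 2025). Bordes et al. (2006) and Hunter et al. (2007) identify two or three centres on the line when all clusters share one unknown symmetric shape. Closest to our negative results, Nguyen and Nguyen (2026) study one-dimensional Gaussian location-scale mixtures through the heat equation. They exhibit thin parameter sets, including a three-branch structure, on which the mixing measure is not identifiable. Their question concerns the whole mixing measure, whereas clustering requires only the locations.

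These works leave three questions open.

1. Is the infinite separation required by Pastor et al. a limitation of Mean-Shift, or of the problem itself?
2. When the centroids can be recovered at fixed separation, how much accuracy is lost by not knowing the covariance matrices?
3. Can heteroscedasticity in some clusters conceal another cluster entirely?

## 2. Contributions and paper outline

All three answers are governed by one integer. It is $K^\star=2^d+d$ in the model of Pastor et al., and $K^\star=d+2$ when no common eigenbasis is assumed. Our contributions are the following.

1. We prove the trichotomy below for centroids in general position (Theorem 1). It holds however narrow the interval containing the eigenvalues, provided that it is not a single point.

   | Number of clusters | Minimax error at fixed separation scale $\lambda$ |
   |---|---|
   | $K<K^\star$ | of order $N^{-1/2}$ |
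   | $K=K^\star$ | tends to $0$, more slowly than every power of $N$ |
   | $K>K^\star$ | stays at $\exp(-\Theta(\lambda^2))$ as $N\to\infty$ |

   On the line, two clusters can thus be located at the parametric rate, three only very slowly, and four not consistently. Infinite separation is necessary for consistency exactly when $K>K^\star$.

2. We attain all the upper bounds with one estimator that does not know $K$.

3. We show that a cluster in general position can be hidden by the others if and only if there are at least $K^\star$ of them (Theorem 2).

The negative results combine several classical ideas. Bézout identities for entire functions come from Hörmander (1967) and from the theory of deconvolution (Berenstein et al., 1993). Applying an infinite-order differential operator to a Gevrey cutoff is a standard device for the heat equation (Laroche et al., 2000), where Diophantine conditions on point locations go back to Dolecki (1973). Dimension counts for generic evaluation points appear in Sontag (2002). The new ingredients are Propositions 1 and 2, which meet at the same value $K^\star$.

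Section 3 gives the model and Section 4 defines the estimator. Section 5 states the results and Section 6 concludes. The proofs are in the appendices.

## 3. Notation and cluster model

**Sets and vectors.** We write $[K]=\{1,\dots,K\}$. For $x,t\in\mathbb C^d$, we put $x\cdot t=\sum_jx_jt_j$, and $|x|$ is the Euclidean norm. The standard basis vectors are $e_1,e_2,\dots$. A *configuration* is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of distinct points of $\mathbb R^d$, and $\|\mu-\nu\|=\max_k|\mu_k-\nu_k|$. Balls have positive radius. "Almost every" refers to Lebesgue measure.

**Measures and functions.** The Fourier transform of a finite measure is $\widehat P(t)=\int e^{it\cdot y}\,dP(y)$. Total variation distance is denoted by $\mathrm{TV}$. An entire function $F$ has *exponential type* if $|F(t)|\le e^{A(1+|t|)}$ for some $A$.

**Constants.** The letters $A$ and $c$ denote positive constants that may change from line to line. They never depend on $N$. Dependence on the scale $\lambda$ is shown by a subscript.

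### 3.1 Cluster model

Fix $d\ge1$, $0<\alpha<1$ and $0<a<b$.

**Assumption 1.** The measurement vectors $Y_1,\dots,Y_N$ are independent, with $Y_n\sim\mathcal N(\mu_{\kappa_n},C_n)$. Every $k\in[K]$ occurs at least $\alpha N$ times among the labels $\kappa_n$.

**Assumption 2.** The matrices $C_n$ belong to a set $\mathcal C$, which is one of the following.

- *Model D:* the diagonal matrices with eigenvalues in $[a,b]$.
- *Model F:* all symmetric matrices with eigenvalues in $[a,b]$.

**Comment.** The labels and covariance matrices are unknown and otherwise arbitrary. Model D is Assumption 3 of Pastor et al., written in the common eigenbasis that their algorithm uses.

Let $G$ be the group of diagonal matrices with entries $\pm1$ in Model D, and $G=\{I,-I\}$ in Model F. In both cases $\sigma C\sigma=C$ for $\sigma\in G$ and $C\in\mathcal C$. We set
$$m=\operatorname{card}G,\qquad K^\star=m+d .$$

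Let $\mathcal P_N(\mu)$ be the set of laws of $(Y_1,\dots,Y_N)$ allowed by the two assumptions. An estimator $\hat\mu$ returns a nonempty finite subset of $\mathbb R^d$. Its loss $\ell(\hat\mu,\mu)$ is the minimum of $1$ and the Hausdorff distance from $\hat\mu$ to $\{\mu_1,\dots,\mu_K\}$. The minimax risk over a set $U$ of configurations is
$$\mathcal R_N(U)=\inf_{\hat\mu}\ \sup_{\mu\in U}\ \sup_{\mathbb P\in\mathcal P_N(\mu)}\mathbb E\,\ell(\hat\mu,\mu).$$

For a finite signed measure $H$ on $\mathcal C$, put $\mathcal N[x,H]=\int\mathcal N(x,C)\,dH(C)$. Its Fourier transform is
$$e^{ix\cdot t}\int e^{-t^{\mathsf T}Ct/2}\,dH(C).\tag{1}$$

**Definition 1.** A *mixture with centroids $\mu$* is a probability measure $\sum_k\mathcal N[\mu_k,H_k]$, where the $H_k$ are nonzero positive measures. Their masses are the *weights*. It is an *$\alpha$-mixture* if all the weights are at least $\alpha$.

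The average law $\bar P=N^{-1}\sum_n\mathcal N(\mu_{\kappa_n},C_n)$ is an $\alpha$-mixture with centroids $\mu$.

## 4. Centroid estimation

### 4.1 Cost function for centroid estimation

Let $P_N$ be the empirical measure of the data. Our cost function is $Q\mapsto D(P_N,Q)$, where
$$D(P,Q)=\sup_{t\in\mathbb R^d}e^{-|t|^2/4}\,|\widehat P(t)-\widehat Q(t)|.$$

For $J\le1/\alpha$, let $\mathcal M_J$ be the set of $\alpha$-mixtures with $J$ centroids. Fix a $D$-dense sequence in each $\mathcal M_J$, and attach to each term one configuration representing it. In the spirit of Donoho (1988), we select the simplest model that fits.

1. Let $\hat K$ be the least $J$ such that $D(P_N,\mathcal M_J)\le N^{-1/4}$. If there is none, put $\hat K=1$.
2. Let $Q_N$ be the first term of the sequence in $\mathcal M_{\hat K}$ such that $D(P_N,Q_N)\le D(P_N,\mathcal M_{\hat K})+1/N$.
3. Return the set $\hat\mu_N$ of centroids attached to $Q_N$.

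This estimator depends only on $\mathcal C$ and $\alpha$.

### 4.2 Test functions

**Definition 2.** A *test function with frequency $t\in\mathbb R^d$* is a real-valued function
$$f(y)=\sum_{\sigma\in G}c_\sigma e^{i(\sigma t)\cdot y},\qquad\sum_\sigma|c_\sigma|\le1 .$$

Since $\sigma C\sigma=C$, such a function satisfies
$$\int f\,d\mathcal N(x,C)=e^{-t^{\mathsf T}Ct/2}f(x),\qquad\Big|\int f\,d(P-Q)\Big|\le e^{|t|^2/4}D(P,Q).\tag{2}$$

The unknown covariance matrix affects the size of the first integral but not its sign. Up to a scalar, a test function has $d+m-1=K^\star-1$ free parameters. This count is the source of the threshold.

## 5. Convergence analysis

### 5.1 Main result

We fix a ball $U$ of configurations and multiply it by a scale $\lambda$. The distances between centroids are then of order $\lambda$, and they remain fixed as $N$ grows.

**Theorem 1.** *In either model, let $K\alpha<1$. There is an open set $\Omega_K$ of configurations, of full measure and independent of $a,b,\alpha$, with the following property. For every closed ball $U\subset\Omega_K$, there is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$ and all sufficiently large $N$:*

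*(i) if $K<K^\star$, then*
$$cN^{-1/2}\le\mathcal R_N(\lambda U)\le A_\lambda N^{-1/2};$$

*(ii) if $K=K^\star$, then*
$$\exp\big(-A_\lambda\sqrt{\log N}\big)\le\mathcal R_N(\lambda U)\le A(\log N)^{-1/2};$$

*(iii) if $K>K^\star$, then*
$$e^{-A\lambda^2}\le\mathcal R_N(\lambda U)\le e^{-c\lambda^2}.$$

*The estimator $\hat\mu_N$ attains the three upper bounds, and $\mathbb P(\hat K=K)\to1$ uniformly over the laws considered.*

*Proof.* The upper bounds are proved in Appendix A and the lower bounds in Appendix C. ∎

The threshold does not depend on the clusters being far apart.

**Corollary 1.** *Let $K\alpha<1$ and $\mu\in\Omega_K$. For every sufficiently small closed ball $U$ centred at $\mu$, statements (i) and (ii) hold with $\lambda=1$. If $K>K^\star$, then $\liminf_N\mathcal R_N(U)>0$.*

*Proof.* See Appendix C.3. ∎

The upper bounds rest on the next proposition. It says that the sign of one test function distinguishes a configuration from any given nearby one.

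**Proposition 1.** *Let $K\le K^\star$. There is an open set $\Omega_K$ of configurations, of full measure, such that every compact $U\subset\Omega_K$ admits constants $\varepsilon_0,T,c>0$ with the following property. If $\mu\in U$ and $0<\varepsilon=\|\nu-\mu\|\le\varepsilon_0$, then some test function $f$, with frequency $t$, satisfies*
$$f(\mu_k)\le0\le f(\nu_k)\quad\text{for all }k\in[K],$$
*together with*
$$\begin{cases}|t|\le T\ \text{ and }\ \max_kf(\nu_k)\ge c\varepsilon&\text{if }K<K^\star,\\ |t|\le T/\varepsilon\ \text{ and }\ \max_kf(\nu_k)\ge c&\text{if }K=K^\star.\end{cases}$$

*Proof.* See Appendix A.2. ∎

For $K>K^\star$, we take $\Omega_K$ to be the set of all configurations.

The lower bounds rest on a converse. In Fourier terms, a point mass placed anywhere is a sum of $K^\star$ terms, each symmetric about one prescribed point.

**Proposition 2.** *For almost every $(\mu_1,\dots,\mu_{K^\star})$, there are entire functions $B_k$ on $\mathbb C^d\times\mathbb C^d$ such that*
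$$e^{ix\cdot t}=\sum_{k=1}^{K^\star}e^{i\mu_k\cdot t}B_k(t,x),\tag{3}$$
*with $B_k(\sigma t,x)=B_k(t,x)$ for $\sigma\in G$ and $|B_k(t,x)|\le e^{A(1+|x|)(1+|t|)}$.*

*Proof.* See Appendix B. ∎

### 5.2 Hidden clusters

**Theorem 2.** *In either model, let $K\ge1$. For almost every $(\mu_1,\dots,\mu_K,x)$, the following statements are equivalent.*

*(a) Some mixture with centroids $(\mu_1,\dots,\mu_K,x)$ equals a mixture with centroids $(\mu_1,\dots,\mu_K)$.*

*(b) $K\ge K^\star$.*

*Proof.* See Appendix C.4. ∎

The hidden cluster may have a small weight. Theorem 2 is therefore compatible with the consistency of $\hat K$ in Theorem 1, where the weights are at least $\alpha$ and the scale is large.

**Remark 1.** General position cannot be omitted. If all the $\mu_k$ lie in $\mathbb Z^d$, the test functions $\sin(\pi y_j)$ vanish at all of them. By (2), no cluster at a point $x\notin\mathbb Z^d$ can then be hidden, whatever the value of $K$.

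## 6. Conclusion and perspectives

With one unknown covariance matrix per measurement, the number of centroids in general position that can be located consistently at fixed separation is finite. It is $2^d+d$ with a known common eigenbasis and $d+2$ without one. Below this number, the unknown covariance matrices do not change the rate of convergence. Above it, no method can avoid the double limit of Pastor et al.

Three matters remain open. At $K=K^\star$, our bounds prove consistency and exclude every polynomial rate, but they do not determine the exact rate. Our constants are not explicit in $d$ or in $U$. Finally, we make no claim about the computational cost of $\hat\mu_N$. It would be useful to turn Proposition 1 into a fast correction of the fixed points returned by Mean-Shift.

## Appendix A. Proof of the upper bounds

### A.1 Interpolation by test functions

In Model D, put $r=d$ and $\theta(t,y)=(t_1y_1,\dots,t_dy_d)$. In Model F, put $r=1$ and $\theta(t,y)=t\cdot y$. In both cases $m=2^r$, the map $\theta$ is bilinear, and $|\theta(t,y)|\le|t||y|$. Phases are taken in the torus $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$.

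Let $\mathcal T$ be the space of real trigonometric polynomials
$$q(\theta)=\sum_{\sigma\in\{\pm1\}^r}c_\sigma e^{i\sigma\cdot\theta},\qquad\text{with norm }\|q\|=\sum_\sigma|c_\sigma| .$$
The $m$ coordinates of $V(\theta)=\bigotimes_{j\le r}(\cos\theta_j,\sin\theta_j)$ form a basis of $\mathcal T$. If $\|q\|\le1$, then $y\mapsto q(\theta(t,y))$ is a test function with frequency $t$. Every $q\in\mathcal T$ satisfies
$$q(\theta+\pi e_1)=-q(\theta).\tag{4}$$

For $\vartheta_1,\dots,\vartheta_{m-1}\in\mathbb T^r$, consider
$$p(\theta)=\det[V(\theta),V(\vartheta_1),\dots,V(\vartheta_{m-1})].$$
This element of $\mathcal T$ vanishes at every $\vartheta_k$. The vectors $V(\vartheta_k)$ and $\partial_jV(\vartheta_k)$ are orthonormal, and the values of $V$ span $\mathbb R^m$. Hence each $\partial_jp(\vartheta_k)$ is a nonzero analytic function of $(\vartheta_1,\dots,\vartheta_{m-1})$.

We fix these points so that all the $\partial_jp(\vartheta_k)$ are nonzero, and we rescale $p$ so that $\|p\|=1/2$. The vectors $V(\vartheta_1),\dots,V(\vartheta_{m-1})$ are then independent. We also set $\vartheta_k=\vartheta_1$ for $m\le k\le K^\star$.

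**Lemma 1.** *For almost every $\mu^0\in(\mathbb R^d)^{K^\star}$ and every $\eta>0$, there are a number $T_0>0$ and a neighbourhood $W$ of $\mu^0$ with the following property. Let $\mu\in W$ and $t^0\in\mathbb R^d$. Choose targets $\varphi_k\in\{\vartheta_k,\vartheta_k+\pi e_1\}$ for $k<K^\star$, and any target $\varphi_{K^\star}\in\mathbb T^r$. Then there are $t\in\mathbb R^d$ and $q\in\mathcal T$ such that:*

- *$|t-t^0|\le T_0$ and $\|q-p\|\le\eta$;*
- *$\theta(t,\mu_k)$ is within $\eta$ of $\varphi_k$ for every $k\le K^\star$;*
- *$q(\theta(t,\mu_k))=0$ for every $k<K^\star$.*

*Proof.* Consider the map
$$F(\tau,q;\psi,\mu)=\big(q(\psi_k+\theta(\tau,\mu_k))\big)_{k<K^\star}.$$
It vanishes at $(0,p;\varphi,\mu^0)$. By (4), up to the signs of its rows, its differential in $(\tau,q)$ at this point is
$$(\dot\tau,\dot q)\longmapsto\big(\dot q(\vartheta_k)+\nabla p(\vartheta_k)\cdot\theta(\dot\tau,\mu^0_k)\big)_{k<K^\star}.\tag{5}$$

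Suppose that $\mu^0_k=0$ for $k<m$ and $\mu^0_{m-1+j}=e_j$ for $j\in[d]$. The first $m-1$ rows are then independent linear forms in $\dot q$. Row $m-1+j$ is $\dot q(\vartheta_1)$ plus a nonzero multiple of $\dot\tau_j$. So (5) is onto for this choice. Its minors are polynomials in $\mu^0$, so it is onto for almost every $\mu^0$. Fix such a $\mu^0$ whose $K^\star d$ coordinates are also linearly independent over $\mathbb Q$.

The implicit function theorem gives $\eta'\in(0,\eta/2]$ and a neighbourhood $W$ of $\mu^0$ with the following property. If $\mu\in W$ and $\psi_k$ is within $\eta'$ of $\varphi_k$ for each $k<K^\star$, then $F=0$ has a solution with
$$\|q-p\|\le\eta,\qquad|\tau|\le1,\qquad|\tau|\max_k|\mu_k|\le\eta/2 .$$
There are finitely many choices of $(\varphi_k)_{k<K^\star}$, so the same $\eta'$ and $W$ serve for all of them.

By Kronecker's theorem, the homomorphism $t\mapsto(\theta(t,\mu_k^0))_{k\le K^\star}$ has dense image in $(\mathbb T^r)^{K^\star}$. Some finite set $Z\subset\mathbb R^d$ therefore has an $\eta'/2$-dense image. After shrinking $W$, the image of $Z$ is $\eta'$-dense for every $\mu\in W$. The image of $t^0+Z$ is a translate of it, so it is $\eta'$-dense too.

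Choose $t'\in t^0+Z$ such that $\psi_k=\theta(t',\mu_k)$ is within $\eta'$ of $\varphi_k$ for every $k\le K^\star$. Solve $F=0$ and put $t=t'+\tau$. The lemma holds with $T_0=1+\max_{z\in Z}|z|$. ∎

### A.2 Proof of Proposition 1

Let $\gamma_0=\min_{j,k}|\partial_jp(\vartheta_k)|>0$. For any $\delta_1,\dots,\delta_{K^\star}\in\mathbb R^d$, the linear form $u\mapsto\nabla p(\vartheta_k)\cdot\theta(u,\delta_k)$ has norm at least $\gamma_0|\delta_k|$. The unit sphere cannot be covered by $K^\star$ sufficiently thin central slabs. Hence there is $\gamma>0$, independent of the $\delta_k$, such that some unit vector $u$ satisfies
$$|\nabla p(\vartheta_k)\cdot\theta(u,\delta_k)|\ge2\gamma|\delta_k|\quad\text{for all }k.\tag{6}$$

Below, the constants in $O(\cdot)$ depend only on $d$. We fix $\rho\in(0,1/2]$, small in terms of $\gamma$ and $d$.

Take $\mu^0$ such that Lemma 1 holds for every ordering of its points. Apply the lemma to all these orderings with $\eta=\rho^2$, obtaining a common $T_0$ and a common open neighbourhood $W$. Put $\varepsilon_0=\rho^2/T_0$. We prove the assertion for every configuration formed by the first $K$ points of an element of $W$. This is enough: these sets of configurations are open, their union $\Omega_K$ has full measure, and a compact subset of $\Omega_K$ is covered by finitely many of them.

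Complete $\mu$ to an element of $W$. Put $\delta_k=\nu_k-\mu_k$ for $k\le K$ and $\delta_k=0$ for $k>K$. If $K=K^\star$, reorder the points so that $|\delta_{K^\star}|=\varepsilon$. Set
$$R=T_0/\rho\quad\text{if }K<K^\star,\qquad R=\rho/\varepsilon\quad\text{if }K=K^\star .$$
In both cases $T_0\le\rho R$ and $R\varepsilon\le\rho$. By (4) and (6), we can choose $\phi_k\in\{\vartheta_k,\vartheta_k+\pi e_1\}$ such that
$$z_k:=\nabla p(\phi_k)\cdot\theta(Ru,\delta_k)\ge2\gamma R|\delta_k| .$$

Apply Lemma 1 with $t^0=Ru$ and the targets
$$\varphi_k=\phi_k\quad(k<K^\star),\qquad\varphi_{K^\star}=\phi_{K^\star}-\tfrac12\theta(Ru,\delta_{K^\star}).$$
Then $f(y)=q(\theta(t,y))$ is a test function, $|t-Ru|\le\rho R$, and $|t|\le2R$.

Let $k\le K$ with $k<K^\star$. We have $f(\mu_k)=0$. On the segment from $\mu_k$ to $\nu_k$, the phase $\theta(t,y)$ stays within $3\rho$ of $\phi_k$. Thus $\nabla q(\theta(t,y))=\nabla p(\phi_k)+O(\rho)$ on this segment, and integration gives
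$$f(\nu_k)=z_k+O(\rho R|\delta_k|)\ge\gamma R|\delta_k| .$$
This proves the proposition when $K<K^\star$.

When $K=K^\star$, the phases of $\mu_K$ and $\nu_K$ are $\phi_K\mp\frac12\theta(Ru,\delta_K)+O(\rho^2)$, respectively. Since $p(\phi_K)=0$ and $\|q-p\|\le\rho^2$, Taylor's formula gives
$$f(\mu_K)=-\tfrac12z_K+O(\rho^2),\qquad f(\nu_K)=\tfrac12z_K+O(\rho^2).$$
Here $z_K\ge2\gamma\rho$. Hence $f(\mu_K)<0$ and $f(\nu_K)\ge\gamma\rho/2$, while $|t|\le2\rho/\varepsilon$. ∎

### A.3 Stability of the centroids

In the next two lemmas, $U\subset\Omega_K$ is compact, $\mu\in U$, $\lambda\ge1$, and $P$ is an $\alpha$-mixture with centroids $\lambda\mu$.

**Lemma 2.** *Let $K\le K^\star$, and let $Q$ be an $\alpha$-mixture with centroids $\lambda\nu$, where $0<\|\nu-\mu\|\le\varepsilon_0$. Put $\xi=\lambda\|\nu-\mu\|$. Then*
$$D(P,Q)\ge c\,\xi/\lambda\quad\text{if }K<K^\star,\qquad D(P,Q)\ge c\,e^{-A/\xi^2}\quad\text{if }K=K^\star .$$

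*Proof.* Take $f$ from Proposition 1. The function $f(\cdot/\lambda)$ is a test function with frequency $t/\lambda$. By (2), its integral against $P$ is nonpositive. Its integral against $Q$ is at least $\alpha e^{-b|t|^2/(2\lambda^2)}\max_kf(\nu_k)$. Therefore
$$D(P,Q)\ge\alpha\,e^{-(b/2+1/4)|t|^2/\lambda^2}\max_kf(\nu_k).$$
It remains to note that $|t|/\lambda\le T$ in the first case and $|t|/\lambda\le T/\xi$ in the second. ∎

**Lemma 3.** *There are $D_0,R_0,\lambda_0>0$ with the following property. Suppose that $\lambda\ge\lambda_0$, that $Q$ is an $\alpha$-mixture with at most $K$ centroids, and that $D(P,Q)\le D_0$. Then $Q$ has exactly $K$ centroids. They can be ordered as $\lambda\nu$ so that $\xi=\lambda\|\nu-\mu\|$ satisfies*
$$\xi\le R_0\qquad\text{and}\qquad\xi\le A\big(D(P,Q)+e^{-c\lambda^2}\big).$$

*Proof.* Let $F_P(x)=\int e^{-|y-x|^2/2}\,dP(y)$. This is the function whose critical points are sought by Gaussian Mean-Shift. Fourier inversion gives
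$$|F_P-F_Q|+|\nabla F_P-\nabla F_Q|\le A\,D(P,Q).\tag{7}$$
For a single Gaussian,
$$F_{\mathcal N(z,C)}(x)=\det(I+C)^{-1/2}\exp\big(-\tfrac12(z-x)^{\mathsf T}(I+C)^{-1}(z-x)\big).\tag{8}$$

Hence $F_P(\lambda\mu_k)\ge\alpha(1+b)^{-d/2}$. On the other hand, $F_Q(x)\le e^{-R^2/(2+2b)}$ if every centroid of $Q$ is at distance at least $R$ from $x$. For small $D_0$ and large $R_0$, (7) thus places a centroid of $Q$ within $R_0$ of each $\lambda\mu_k$. For large $\lambda_0$, these $K$ balls are disjoint. This gives the number of centroids and the first inequality.

Now differentiate (8) at $x=\lambda\nu_k$. In both $P$ and $Q$, the clusters other than the $k$th contribute at most $Ae^{-c\lambda^2}$ to the gradient. The $k$th cluster of $Q$ contributes zero. Since $\xi\le R_0$, the $k$th cluster of $P$ contributes at least $c\lambda|\mu_k-\nu_k|$ in the direction of $\mu_k-\nu_k$. The second inequality follows from (7). ∎

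### A.4 Risk of the estimator

Let the centroids lie in $\lambda U$. Put $D_N=D(P_N,\bar P)$ and $u(t)=e^{-|t|^2/4}(\widehat{P_N}(t)-\widehat{\bar P}(t))$. Then
$$D_N=\sup|u|\le\int|\partial_1\cdots\partial_du(t)|\,dt .$$
For each $t$, the derivative is an average of $N$ independent centred variables, each with standard deviation at most $A_\lambda(1+|t|)^de^{-|t|^2/4}$. Minkowski's inequality gives $\mathbb ED_N^2\le A_\lambda/N$. The event $\mathcal E=\{D_N\le N^{-1/4}\}$ therefore fails with probability at most $A_\lambda N^{-1/2}$.

On $\mathcal E$, we have $\hat K\le K$ and $D(Q_N,\bar P)\le2N^{-1/4}+1/N$. For large $N$, Lemma 3 gives $\hat K=K$. The definition of $Q_N$ then yields
$$D(Q_N,\bar P)\le2D_N+1/N.\tag{9}$$

If $K\le K^\star$, enlarge $\lambda_0$ so that $R_0/\lambda_0\le\varepsilon_0$. By Lemma 2 and (9), the loss on $\mathcal E$ is at most $A\lambda(D_N+1/N)$ when $K<K^\star$, and at most $A(\log N)^{-1/2}$ when $K=K^\star$. If $K>K^\star$, Lemma 3 bounds it by $A(N^{-1/4}+e^{-c\lambda^2})$.

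The loss never exceeds $1$. Taking expectations proves the three upper bounds, after enlarging $\lambda_0$ to absorb the factor $A$ in the last one. ∎

## Appendix B. Proof of Proposition 2

### B.1 Preliminary material

We use two published results.

**(H)** (Hörmander, 1967, Theorem 1.) Let $F_1,\dots,F_J$ be entire functions of exponential type on $\mathbb C^d$, with $\sum_j|F_j(t)|\ge e^{-A(1+|t|)}$ for all $t$. Then $\sum_jb_jF_j=1$ for some entire functions $b_j$ of exponential type.

**(O)** (van den Dries, 1986; van den Dries and Miller, 1996.) Call a set or function *definable* if it has a first-order definition over the ordered real field, using real parameters and restrictions of analytic functions to compact boxes. This structure, $\mathbb R_{\rm an}$, is o-minimal and polynomially bounded. In particular:

- in a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded;
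- a positive definable function $\epsilon$ on $[1,\infty)$ satisfies $\epsilon(S)\ge S^{-A}$ for some $A$ and all large $S$.

We also need the following dimension count.

**Lemma 4.** *Let $W\subset\mathbb C^n$ be open, and let $F_1,\dots,F_{n+1}$ be holomorphic on $W\times\mathbb C^d$. Suppose that no function $F_k(w,\cdot)$ vanishes identically. Then, for almost every real $(x_1,\dots,x_{n+1})$, the functions $F_k(\cdot,x_k)$ have no common zero in $W$.*

*Proof.* Fix $x_1,\dots,x_{k-1}$, and suppose that the common zero set of the first $k-1$ functions has complex dimension at most $n-k+1$. Choose one point in each of its countably many irreducible components. A nonzero entire function vanishes only on a null subset of $\mathbb R^d$. So, for almost every $x_k$, the function $F_k(\cdot,x_k)$ is nonzero at all the chosen points. The common zero set of the first $k$ functions then has dimension at most $n-k$. At step $n+1$, it is empty.

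The exceptional set of tuples is the projection of a $\sigma$-compact set, so it is measurable. It is null by Fubini's theorem. ∎

### B.2 A quantitative lower bound

For Model D, define the entire map
$$v(t,x)=\bigotimes_{j=1}^d\Big(\cos(t_jx_j),\ \frac{\sin(t_jx_j)}{t_j}\Big)\in\mathbb C^m .$$
It is $G$-invariant in $t$, and
$$e^{ix\cdot t}=\Big(\bigotimes_{j=1}^d(1,it_j)\Big)\cdot v(t,x).\tag{10}$$
Put
$$\psi(t,\mu)=\min_{\beta\in\mathbb C^m,\ |\beta|=1}\ \max_{k\le K^\star}|\beta\cdot v(t,\mu_k)| .$$

**Lemma 5.** *For almost every $\mu\in(\mathbb R^d)^{K^\star}$, there is $A$ such that $\psi(t,\mu)\ge e^{-A(1+|t|)}$ for all $t\in\mathbb C^d$.*

*Proof.* Put $n=K^\star d$. It suffices to treat $\mu\in[-J,J]^n$, for a fixed positive integer $J$. Let
$$\mathcal Q=\{\tau\in\mathbb C^d:\ |\operatorname{Re}\tau_j|\le\tfrac12,\ |\operatorname{Im}\tau_j|\le\tfrac12\text{ for all }j\}.$$
Sine and cosine are not definable on unbounded sets. To use (O), we replace the rapidly varying exponentials by free parameters.

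*Step 1: a definable family.* For $S\ge1$, let $\Pi_S$ be the set of triples $\gamma=(u,y,z)\in\mathbb C^d\times[-J,J]^n\times\mathbb C^n$ such that $|u|\le S$, $1/S\le|z_{kj}|\le S$, and each $j\in[d]$ satisfies one of two conditions:

- $u_j=0$ and $z_{kj}=1$ for every $k$;
- $\max(|\operatorname{Re}u_j|,|\operatorname{Im}u_j|)\ge1$.

This set is compact, and the two conditions define disjoint closed pieces. For $\tau\in\mathcal Q$ and $x\in[0,1]^n$, set
$$\zeta_{kj}=z_{kj}\exp\big(i\tau_jy_{kj}+i(u_j+\tau_j)x_{kj}/S\big),\qquad w_k=\bigotimes_{j=1}^d\Big(\frac{\zeta_{kj}+\zeta_{kj}^{-1}}2,\ \frac{\zeta_{kj}-\zeta_{kj}^{-1}}{2i(u_j+\tau_j)}\Big).$$
A denominator can vanish only if $u_j=0$, and the singularity is then removable. Define
$$\Psi(S,\gamma,x)=\min_{\tau\in\mathcal Q}\ \min_{|\beta|=1}\ \max_k|\beta\cdot w_k| .$$
The arguments of the exponentials are bounded independently of $S$, so $\Psi$ is definable. For fixed $S$, it is continuous.

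*Step 2: positivity almost everywhere.* Fix $S$ and $\gamma$. The vectors $w_k$ extend holomorphically to $\tau$ in a neighbourhood of $\mathcal Q$ and to $x_k\in\mathbb C^d$. For each $\tau$, the two entries of the $j$th factor of $w_k$ are linearly independent functions of $x_{kj}$. Indeed, they span the functions $e^{\pm i(u_j+\tau_j)x_{kj}/S}$ if $u_j+\tau_j\ne0$, and the affine functions otherwise. So $x_k\mapsto\beta\cdot w_k$ is not identically zero when $\beta\neq0$.

Normalize one coordinate of $\beta$ to be $1$. The pair $(\tau,\beta)$ then has $d+m-1=K^\star-1$ complex parameters. Lemma 4, applied for each choice of that coordinate, shows that
$$\Psi(S,\gamma,x)>0\quad\text{for almost every }x.\tag{11}$$

*Step 3: a uniform estimate.* Let $\Gamma$ range over the closed axis-parallel cubes of side $1/S$ in $[0,1]^n$, and put
$$\epsilon(S)=\min_{\gamma\in\Pi_S}\ \min_\Gamma\ \max_{x\in\Gamma}\Psi(S,\gamma,x).$$
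By (11) and compactness, $\epsilon(S)>0$. This function is definable, so (O) gives $\epsilon(S)\ge S^{-A}$ for large $S$.

Define
$$E_0=\{x\in[0,1]^n:\Psi(S,\gamma,x)<\epsilon(S)\},\qquad E_i=\{x:\ x+[0,1/S]e_i\subset E_{i-1}\}\quad(i\in[n]).$$
The set $E_0$ contains none of the cubes $\Gamma$, so $E_n$ is empty. By (O), every line parallel to $e_i$ meets $E_{i-1}$ in at most $A$ intervals, uniformly in $S$ and $\gamma$. Passing to $E_i$ removes a length of at most $1/S$ from each interval. Thus $\operatorname{vol}(E_{i-1}\setminus E_i)\le A/S$. Summing over $i$ gives
$$\operatorname{vol}(E_0)\le A/S.\tag{12}$$

*Step 4: conclusion.* For $u\in(\mathbb Z+i\mathbb Z)^d$, take $S=S_u=\lceil e^{J|u|}\rceil$. Tile $[-J,J]^n$ by cubes $y+[0,1/S]^n$. On each cube, put $z_{kj}=e^{iu_jy_{kj}}$. Then $(u,y,z)\in\Pi_S$ and
$$w_k=v(u+\tau,\ y_k+x_k/S).$$
By (12), for large $|u|$, the set of $\mu\in[-J,J]^n$ such that
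$$\min_{\tau\in\mathcal Q}\psi(u+\tau,\mu)<S_u^{-A}$$
has measure at most $A/S_u$. These bounds are summable in $u$. By the Borel–Cantelli lemma, almost every $\mu$ belongs to only finitely many of these sets. By (11), for almost every $\mu$ the minimum is also positive for every $u$. Since the sets $u+\mathcal Q$ cover $\mathbb C^d$, the lemma follows. ∎

### B.3 Proof for Model D

Take $\mu$ as in Lemma 5. Let $M(t)$ be the $m\times K^\star$ matrix with columns $v(t,\mu_k)$. For $I\subset[K^\star]$ of cardinality $m$, let $E_I$ be the matrix selecting these columns, and put $M_I=ME_I$.

All $m$ singular values of $M(t)$ are at least $\psi(t,\mu)$. The Cauchy–Binet formula gives
$$\sum_I|\det M_I(t)|^2=\det\big(M(t)M(t)^*\big)\ge e^{-A(1+|t|)} .$$
By (H), $\sum_Ib_I\det M_I=1$ for some entire functions $b_I$ of exponential type. The minors are $G$-invariant, so averaging over $G$ makes the $b_I$ invariant too.

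Define the vector
$$B(t,x)=\sum_Ib_I(t)\,E_I\operatorname{adj}(M_I(t))\,v(t,x),$$
where $\operatorname{adj}$ denotes the adjugate. Then $M(t)B(t,x)=v(t,x)$, and (10) turns this equality into (3). The invariance and the growth bound follow from the formula. ∎

### B.4 Proof for Model F

Here $K^\star=d+2$, and invariance means evenness. The assertion is preserved by invertible affine changes of coordinates. For almost every configuration, we may thus assume that
$$\mu_j=\pi e_j\quad(j\in[d]),\qquad\mu_{d+1}=\pi\omega,\qquad\mu_{d+2}=0 .$$
By the Borel–Cantelli lemma, almost every $\omega$ satisfies
$$|\sin(\pi\omega\cdot n)|\ge c|n|^{-d-1}\quad\text{for all }n\in\mathbb Z^d\setminus\{0\}.\tag{13}$$

Fix $j\in[d]$, and consider the $d+1$ entire functions
$$\frac{\sin(\pi t_j)}{t_j},\qquad\sin(\pi t_l)\quad(l\ne j),\qquad\sin(\pi\omega\cdot t).$$
We claim that their largest modulus is at least $c(1+|t|)^{-d-2}$. Let $n\in\mathbb Z^d$ be nearest to $t$, and let $c_1$ be a small constant. Recall that $|\sin\pi z|\ge2\operatorname{dist}(z,\mathbb Z)$ for complex $z$.

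- If $|t-n|\ge c_1(1+|t|)^{-d-1}$, one of the first $d$ functions has the required size.
- If $n_j=0$, the first function has modulus at least $2$.
- Otherwise, $t$ is within $c_1(1+|t|)^{-d-1}$ of $n\ne0$, and (13) gives the required bound for the last function.

Apply (H) and multiply the resulting identity by $t_j$. We obtain
$$t_j=\sum_{k=1}^{d+1}b_{jk}(t)\sin(\mu_k\cdot t),$$
with $b_{jk}$ of exponential type. Taking the odd part of both sides, we may assume that each $b_{jk}$ is even. Set
$$B_k=\frac{\sin(x\cdot t)}{x\cdot t}\sum_{j=1}^dx_jb_{jk}(t)\quad(k\le d+1),\qquad B_{d+2}=\cos(x\cdot t)-\sum_{k=1}^{d+1}B_k\cos(\mu_k\cdot t).$$
These functions are entire, even in $t$, and satisfy the growth bound. The two sides of (3) have the same even part and the same odd part. ∎

## Appendix C. Proof of the lower bounds and of Theorem 2

### C.1 From entire functions to covariance distributions

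Identify a covariance matrix with the vector of its $s$ free entries, where $s=d$ in Model D and $s=d(d+1)/2$ in Model F. Since $a<b$, the set $\mathcal C$ contains a closed cube $\Gamma$ with centre $C_0=\frac{a+b}2I$ and half-side $w>0$. Let $\Gamma'$ be the concentric cube of half-side $w/2$.

For $L\ge1$, let $g$ be the Gaussian density on $\mathbb R^s$ with mean $C_0$ and covariance $L^{-1}I_s$. Put $\bar g=g\mathbf 1_\Gamma$. We identify an integrable function on $\Gamma$ with the measure of which it is the density.

**Lemma 6.** *For every $L\ge1$, there is a function $h$ with $g\mathbf 1_{\Gamma'}\le h\le\bar g$ and the following property. Let $B$ be a $G$-invariant entire function with $|B(t)|\le e^{\Lambda|t|}$, where $1\le\Lambda\le\sqrt L$. Then there is a function $h_B$ such that $|h_B|\le e^{A\Lambda\sqrt L}\,\bar g$ and*
$$\int e^{-t^{\mathsf T}Ct/2}h_B(C)\,dC=B(t)\int e^{-t^{\mathsf T}Ct/2}h(C)\,dC\qquad(t\in\mathbb R^d).\tag{14}$$
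*The constant $A$ depends only on $d$ and $w$.*

*Proof.* Put $M_j=\max(L,j^{3/2}L^{-1/2})$. This sequence is nondecreasing, and it satisfies $M_j^2\ge Lj$ and $\sum_{j\ge1}M_j^{-1}\le4$.

We first build a cutoff by the classical method of repeated convolution (Hörmander, 1983, Theorem 1.3.5). Start with the indicator of the cube with centre $C_0$ and half-side $3w/4$. Convolve it with the uniform probability measures on the centred cubes of half-sides $w/(16M_j)$, for all $j\ge1$. These half-sides sum to at most $w/4$, so the result $\chi$ satisfies $\mathbf 1_{\Gamma'}\le\chi\le\mathbf 1_\Gamma$. Placing one derivative on each of the first $j$ uniform factors gives
$$|\partial^\omega\chi|\le(16M_j/w)^j\qquad(|\omega|=j).$$
Here and below, $|\omega|$ is the order of the multi-index $\omega$.

Next, let $C\in\Gamma$ and $j\ge1$. On the complex polydisc with centre $C$ and radius $j/M_j$, we have $|g|\le e^{Aj}g(C)$, because $Lj/M_j\le j$ and $L(j/M_j)^2\le j$. Cauchy's estimate gives $|\partial^\omega g(C)|\le(AM_j)^jg(C)$ for $|\omega|=j$. By Leibniz's rule, the smooth function $h=\chi g$ satisfies
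$$|\partial^\omega h|\le(AM_j)^j\,\bar g\qquad(|\omega|=j).\tag{15}$$

Write $B(t)=\sum_\beta B_\beta t^\beta$. Only invariant monomials occur. Such a monomial has even degree $2j$ and is a product of $j$ quadratic monomials $t_it_l$, each corresponding to a free entry of $C$. Consequently,
$$t^\beta e^{-t^{\mathsf T}Ct/2}=c_\beta(-\partial_C)^{\omega(\beta)}e^{-t^{\mathsf T}Ct/2}$$
for some multi-index $\omega(\beta)$ of order $j$ and some $c_\beta\in(0,2^j]$. Define
$$h_B=\sum_\beta B_\beta c_\beta\,\partial^{\omega(\beta)}h .$$

Cauchy's estimate on the polydisc of radius $2j/(\Lambda\sqrt d)$ gives $|B_\beta|\le(e\Lambda\sqrt d)^{2j}/(2j)!$. There are at most $d^{2j}$ monomials of degree $2j$. By (15), the series defining $h_B$ is therefore dominated by $\bar g$ times
$$\sum_{j\ge0}\frac{(A\Lambda^2M_j)^j}{(2j)!}\ \le\ \sum_{j\ge0}\frac{(A\Lambda^2L)^j}{(2j)!}+\sum_{j\ge0}\frac{(A\Lambda^2L^{-1/2})^j}{\sqrt{j!}}\ \le\ e^{A\Lambda\sqrt L}.$$
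The last step uses $\sum_jx^j/\sqrt{j!}\le\sqrt2\,e^{x^2}$ and $1\le\Lambda\le\sqrt L$. The series converges uniformly, so we may integrate by parts term by term. This gives (14). ∎

### C.2 Moving a centroid

**Lemma 7.** *Let $K\ge K^\star$ and $K\alpha<1$. For almost every configuration $\mu$, there are $\alpha'>\alpha$ and $A_0,c>0$ with the following property. Suppose that*
$$\lambda\ge1,\qquad L\ge A_0\lambda^2,\qquad v\in\mathbb R^d,\qquad|v|\le e^{-A_0\lambda\sqrt L}.$$
*Then there are $\alpha'$-mixtures $P$, with centroids $\lambda\mu$, and $Q$, with centroids $(\lambda\mu_1,\dots,\lambda\mu_{K-1},\lambda\mu_K+v)$, such that*
$$P=Q\quad\text{if }K>K^\star,\qquad\mathrm{TV}(P,Q)\le e^{-cL}\quad\text{if }K=K^\star .$$

*Proof.* Choose $\eta\in(0,1/4]$ such that
$$\alpha':=\frac{1-2\eta}{K(1+\eta)}>\alpha .$$
Apply Proposition 2 to $\mu_1,\dots,\mu_{K^\star}$. Subtract two instances of (3), both at frequency $\lambda t$, to get
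$$e^{i(\lambda\mu_K+v)\cdot t}-e^{i\lambda\mu_K\cdot t}=\sum_{k=1}^{K^\star}e^{i\lambda\mu_k\cdot t}\big[B_k(\lambda t,\mu_K+v/\lambda)-B_k(\lambda t,\mu_K)\big].$$
Each bracket is a $G$-invariant entire function of $t$. By Cauchy's estimate in $x$, its modulus is at most $|v|e^{A_1(1+\lambda|t|)}$ for some $A_1\ge1$.

Multiply this identity by $\int e^{-t^{\mathsf T}Ct/2}h(C)\,dC$. Apply Lemma 6, with $\Lambda=A_1\lambda$, to a scalar multiple of each bracket. By (1) and the uniqueness of Fourier transforms,
$$\mathcal N[\lambda\mu_K+v,h]-\mathcal N[\lambda\mu_K,h]=\sum_{k=1}^{K^\star}\mathcal N[\lambda\mu_k,h_k],\qquad|h_k|\le|v|\,e^{A\lambda\sqrt L}\,\bar g.\tag{16}$$
Taking real parts, we may assume that the $h_k$ are real. Put $h_k=0$ for $k>K^\star$.

If $A_0$ is large enough, the moved centroid remains distinct from the others, $|h_k|\le\eta\bar g$, and
$$\beta:=\int_{\mathbb R^s\setminus\Gamma'}g\ \le\ 2s\,e^{-Lw^2/8}\ \le\ \min(\eta,e^{-cL}).$$
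Consider the positive measures
$$\widetilde Q=\sum_{k<K}\mathcal N[\lambda\mu_k,\bar g]+\mathcal N[\lambda\mu_K+v,h],\qquad\widetilde P=\sum_{k<K}\mathcal N[\lambda\mu_k,\bar g+h_k]+\mathcal N[\lambda\mu_K,(h+h_K)^+].$$
Every term has mass in $[1-2\eta,1+\eta]$. The normalized measures $Q$ and $P$ are therefore $\alpha'$-mixtures. By (16),
$$\widetilde P-\widetilde Q=\mathcal N[\lambda\mu_K,(h+h_K)^-].$$

If $K>K^\star$, then $h_K=0$ and this difference vanishes. If $K=K^\star$, then $h+h_K\ge(1-\eta)g>0$ on $\Gamma'$. The difference is then a positive measure of mass at most $\eta\beta$, and so $\mathrm{TV}(P,Q)\le\eta\beta/(1-2\eta)\le\beta$. ∎

### C.3 Lower bounds in Theorem 1, and proof of Corollary 1

We use Le Cam's two-point argument. Let $\mu$ and $\nu$ belong to a set $U'$ of configurations. Let $\mathbb P$ and $\mathbb Q$ be averages of laws in $\mathcal P_N(\mu)$ and $\mathcal P_N(\nu)$, respectively. The triangle inequality for $\ell$ gives
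$$\mathcal R_N(U')\ge\tfrac12\,\ell(\mu,\nu)\big(1-\mathrm{TV}(\mathbb P,\mathbb Q)\big).\tag{17}$$

For (i), fix admissible labels, take $C_n=aI$, and move one centroid by $\sqrt{a/N}$. The Kullback–Leibler divergence is at most $1/2$. Pinsker's inequality and (17) give the bound.

For (ii) and (iii), choose $\mu$ in the interior of $U$ to which Lemma 7 applies. Enlarge $A_0$ so that the moved configuration lies in $\lambda U$ and is at Hausdorff distance $|v|$ from $\lambda\mu$.

The law $P^{\otimes N}$ is obtained by drawing the pairs $(\kappa_n,C_n)$ independently, and then drawing the Gaussian vectors. Since $\alpha'>\alpha$, Hoeffding's inequality shows that Assumption 1 fails with probability at most $Ke^{-2(\alpha'-\alpha)^2N}$. The same holds for $Q^{\otimes N}$. Conditioning on Assumption 1 in both cases and applying (17), we get
$$\mathcal R_N(\lambda U)\ge\tfrac12|v|\big(1-N\,\mathrm{TV}(P,Q)-o(1)\big).$$
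Take $|v|=e^{-A_0\lambda\sqrt L}$. The choice $L=(2/c)\log N$ proves (ii), and the choice $L=A_0\lambda^2$ proves (iii). This completes the proof of Theorem 1.

These lower bounds hold for every $\lambda\ge1$, so they also prove the lower bounds in Corollary 1. For its upper bounds, apply Proposition 1 to a compact neighbourhood of $\mu$ in $\Omega_K$. Take $U$ inside this neighbourhood, with diameter at most $\varepsilon_0$. Minimize $D(P_N,\cdot)$, to within $1/N$, over the $\alpha$-mixtures whose configuration lies in $U$. Then (9) holds, and Lemma 2 with $\lambda=1$ gives the result as in Appendix A.4. ∎

### C.4 Proof of Theorem 2

Suppose that $K\ge K^\star$. Proposition 2 and Lemma 6, with $L$ sufficiently large, give
$$\mathcal N[x,h]=\sum_{k=1}^{K^\star}\mathcal N[\mu_k,h_k],$$
where $h\ge0$ is nonzero and the $h_k$ are real, bounded and supported in $\Gamma$. Choose $M>\max_k\sup|h_k|$, add $\sum_{k\le K}\mathcal N[\mu_k,M\mathbf 1_\Gamma]$ to both sides, and normalize. This proves (a).

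Suppose that $K<K^\star$. By Fubini's theorem, almost every $(\mu_1,\dots,\mu_K,x)$ can be completed to a tuple satisfying Lemma 1, with $x$ as its last point. Choose the last target so that $p(\varphi_{K^\star})>0$, which is possible by (4). For small $\eta$, Lemma 1 gives a test function with $f(\mu_k)=0$ for all $k\le K$ and $f(x)>0$. By (2), its integral is zero against every mixture with centroids $(\mu_1,\dots,\mu_K)$. It is positive against every mixture with centroids $(\mu_1,\dots,\mu_K,x)$. Hence (a) fails. ∎
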